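# The Limits of Linear Label Propagation under the Network Nullspace Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse label propagation recovers a clustered graph signal from $m$ labels whenever the network nullspace property holds with a constant $\kappa>1$. We ask how far this guarantee can be carried over to simpler methods, in the worst case over graphs. For fixed $\kappa$, the best linear method can guarantee the correct label a weight of only $\Theta(m^{-1/(\lfloor\kappa\rfloor+1)})$. The leading constant is $1$ when $\kappa$ is not an integer. If $\kappa>\log_2m$, every graph has a weighted vote that is exact, although we do not compute its weights efficiently. If $\kappa\le\frac12\log_2m-1$, there is a graph on which all linear threshold rules fail. For fixed $\kappa$ and $\varepsilon>0$, there are unweighted graphs on which polynomial threshold rules need degree above $m^{1-\varepsilon}$. Finally, on $N$-node graphs with exponentially large weights, recovery at $\kappa=(\log_2N)^{1-\varepsilon}$ can simulate any Boolean circuit with polynomial overhead.

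## 1 Introduction

Many datasets come with a graph that records which data points are similar, while only a few of the points carry labels. Semi-supervised learning extends these labels to the rest of the graph. It relies on the assumption that labels change only across weakly connected parts.

The classical method is label propagation (LP), which gives each node a weighted average of the known labels (Zhu and Ghahramani, 2002). The weights depend on the graph and on the positions of the labels, but not on their values. LP is therefore linear, and a single matrix serves all labelling tasks with the same sampling set.

Jung, Hero, Mara and Jahromi (2016) proposed sparse label propagation (SLP), which minimizes total variation (TV) and is not linear. They showed that TV minimization is exact under the network nullspace property (NNSP), and their experiments show LP blurring jumps that SLP preserves. This leaves open whether their guarantee needs a nonlinear method. A better choice of averaging weights, followed by rounding, might do equally well. So might a mildly nonlinear rule. We show that the answer depends on the constant in the NNSP, and that it changes when this constant is logarithmic in the number of labels.

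### 1.1 Existing Work

The NNSP was recast in terms of network flows by Jung and Hulsebos (2018), who allow any constant $\kappa>1$, and by Jung et al. (2019). For binary signals it is a non-strict form of the stability notion of Bilu and Linial (2012). Makarychev et al. (2014) used that notion to solve stable instances of NP-hard cut problems.

The lower bound closest to our setting is due to Jung (2018). It limits the speed of message passing on a chain, and does not apply to methods that may preprocess the whole graph. Nadler et al. (2009) showed that LP degenerates on random geometric graphs, which concerns one particular linear method. Sadhanala et al. (2016) proved that all linear smoothers are suboptimal for denoising fully observed signals of bounded TV on grids. We know of no earlier bound for all linear methods under the NNSP.

Failures of linear statistics are also known for broadcasting on trees (Mossel and Peres, 2003), and Moitra et al. (2020) relate them to circuit complexity. Without any nullspace condition, maximum flow can simulate circuits by means of geometrically growing capacities (Goldschlager et al., 1982). The difficulty under the NNSP is that every unsampled node must agree with almost all of its neighbourhood, measured by weight. A node can therefore not act as an ordinary logic gate.

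We borrow several tools. Besides geometric weights, these are polynomial secret sharing (Shamir, 1979), used on trees by Mossel and Peres, and computation on low-degree extensions (Babai et al., 1991; Spielman, 1996). Our gates resemble the near-unanimity operations of Baker and Pixley (1975).

### 1.2 Contributions and Outline

Section 2 states the recovery problem. In Section 3 we determine the worst-case accuracy of the best linear method, and locate within a factor of about two the value of $\kappa$ at which it becomes exact after rounding. Section 4 gives lower bounds for polynomial rules, for rules that read few labels, and, under a standard complexity assumption, for shallow circuits. All theorems are proved in the Appendix.

### 1.3 Notation

Logarithms are to base two, and $\mathbf 1[\cdot]$ is the indicator of a statement. We write $W(\mathcal S)$ for the total weight of an edge set $\mathcal S$, and $\partial A$ for the set of edges with exactly one end in the node set $A$. The restriction of a signal $\mathbf x$ to $\mathcal M$ is $\mathbf x_{\mathcal M}$. A signal is *binary* if its values lie in $\{0,1\}$.

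## 2 The Recovery Problem

A *data graph* is a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ with $N$ nodes and positive edge weights. A signal $\mathbf x\in\mathbb R^{\mathcal V}$ is observed on a nonempty *sampling set* $\mathcal M\subseteq\mathcal V$. For $\mathcal S\subseteq\mathcal E$, put
$$\|\mathbf u\|_{\mathcal S}=\sum_{\{i,j\}\in\mathcal S}W_{i,j}\,|u[i]-u[j]|.$$
SLP minimizes the total variation $\|\tilde{\mathbf x}\|_{\mathcal E}$ subject to $\tilde{\mathbf x}_{\mathcal M}=\mathbf x_{\mathcal M}$. Let $\mathcal S_x$ be the set of edges $\{i,j\}$ with $x[i]\ne x[j]$.

**Definition 1.** Let $\kappa>1$. A signal $\mathbf x$ is *$\kappa$-admissible* if the NNSP holds for $\mathcal S_x$ with constant $\kappa$, that is,
$$\|\mathbf u\|_{\mathcal E\setminus\mathcal S_x}\ge\kappa\|\mathbf u\|_{\mathcal S_x}\qquad\text{whenever }\mathbf u_{\mathcal M}=\mathbf 0.$$

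Jung et al. (2016) use $\kappa=2$. Their argument shows, for any $\kappa>1$, that an admissible signal is the unique TV minimizer. Indeed, if $\mathbf u\neq\mathbf 0$ vanishes on $\mathcal M$, then
$$\|\mathbf x+\mathbf u\|_{\mathcal E}-\|\mathbf x\|_{\mathcal E}\ \ge\ \|\mathbf u\|_{\mathcal E\setminus\mathcal S_x}-\|\mathbf u\|_{\mathcal S_x}\ \ge\ \frac{\kappa-1}{\kappa+1}\|\mathbf u\|_{\mathcal E}\ >\ 0.$$

Integrating over the level sets $\{u>t\}$ and $\{u<-t\}$, for $t>0$, shows that it suffices to test indicator signals in Definition 1. Admissibility is thus equivalent to
$$W(\partial A\cap\mathcal S_x)\le\frac{W(\partial A)}{\kappa+1}\qquad\text{for all }A\subseteq\mathcal V\setminus\mathcal M.\tag{1}$$
In particular, if $\mathbf x$ is admissible, so are $\mathbf 1-\mathbf x$ and the indicator of each set $\{i:x[i]=a\}$.

The main theorems of Jung et al. (2016) are stated under a local condition, which serves to verify the NNSP. It asks each end of a boundary edge to have an edge of at least twice that weight to a sampled node. Suppose these sampled nodes lie in the endpoint's own cluster and differ for different boundary edges at that endpoint. At every step, the random walk underlying LP is then at least twice as likely to stop in its cluster as to leave it. So LP puts weight at least $2/3$ on the correct label, and rounding makes it exact. A separation between SLP and linear methods must therefore come from the NNSP itself.

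## 3 When Is Linear Propagation Accurate?

We let the method depend arbitrarily on $\mathcal G$, $\mathcal M$ and $\kappa$.

**Definition 2.** A *linear scheme* is a matrix $\mathbf L\in\mathbb R^{\mathcal V\times\mathcal M}$ whose rows sum to one. Its *contrast* is the minimum of $(\mathbf L\mathbf x_{\mathcal M})[v]$ over all binary $\kappa$-admissible signals $\mathbf x$ and all nodes $v$ with $x[v]=1$.

This covers LP and every other linear interpolation method that reproduces constant signals. The contrast is the smallest total weight that the scheme places on correct labels. If it exceeds $1/2$, rounding recovers all binary admissible signals.

**Theorem 3.** *Let $\kappa>1$ and $r=\lfloor\kappa\rfloor+1$.*

*(a) For every data graph and sampling set, some linear scheme with nonnegative entries has contrast at least*
$$\max\Big\{|\mathcal M|^{-1/\lceil\kappa\rceil},\ \big((r+1)|\mathcal M|\big)^{-1/r}\Big\}.$$

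*(b) For fixed $\kappa$ and $m\to\infty$, there are data graphs with $|\mathcal M|\le m$ on which every linear scheme, even one with negative entries, has contrast at most $(1+o(1))\,m^{-1/r}$.*

For non-integer $\kappa$, the best contrast that can be guaranteed is therefore $(1+o(1))\,m^{-1/\lceil\kappa\rceil}$. For $\kappa=2$ it is $\Theta(m^{-1/3})$. On the graphs of part (b), any averaging scheme puts almost all of its weight on wrong labels for some signal that TV minimization recovers exactly.

The next result lets $\kappa$ grow with the number of labels.

**Theorem 4.** *Let $\kappa>1$ and $r=\lfloor\kappa\rfloor+1$.*

*(a) If $\kappa>\log|\mathcal M|$, then each node $v$ has a probability distribution $\mu_v$ on $\mathcal M$ such that*
$$\mu_v\{i\in\mathcal M:x[i]=x[v]\}>1/2$$
*for every real-valued $\kappa$-admissible signal $\mathbf x$.*

*(b) There is a data graph with $|\mathcal M|=\binom{2r}{r}$ and $N\le\binom{2r+1}{r}$, and a node $v$ in it, such that no rule $\mathbf 1[\mathbf w^T\mathbf x_{\mathcal M}>\theta]$ equals $x[v]$ for all binary $\kappa$-admissible signals.*

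Since $\binom{2r}{r}\le4^{\kappa+1}$, the constant at which weighted voting becomes exact on all graphs with at most $m$ labels lies between $\frac12\log m-1$ and $\log m$. For $\kappa=2$, all linear threshold rules already fail on a weighted graph with at most 35 nodes, of which 20 are sampled.

## 4 How Nonlinear Must Recovery Be?

For fixed $\kappa$, a small amount of nonlinearity does not help.

**Theorem 5.** *Fix $\kappa>1$ and $\varepsilon\in(0,1)$. There are data graphs with unit weights, arbitrarily large $|\mathcal M|$ and $N\le|\mathcal M|^{C(\kappa,\varepsilon)}$, each having a node $v$ and a distribution on binary $\kappa$-admissible signals with the following property. The label $x[v]$ is a fair coin, independent of the labels on any set of at most $|\mathcal M|^{1-\varepsilon}$ sampled nodes.*

A polynomial in $\mathbf x_{\mathcal M}$ of degree at most $|\mathcal M|^{1-\varepsilon}$ then has the same mean given $x[v]=0$ as given $x[v]=1$. Thresholding it cannot recover $x[v]$. Likewise, an adaptive algorithm that reads at most this many labels is correct with probability exactly $1/2$, because each leaf of its decision tree is an event on those labels. Degree $|\mathcal M|$ always suffices, so the exponent is optimal up to $\varepsilon$.

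Our last theorem shows that recovery can be as hard as any efficient computation, almost up to the point where Theorem 4(a) applies. The size of a NAND circuit counts its inputs and its two-input gates.

**Theorem 6.** *For each $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds for all large $s$. For every NAND circuit $f$ of size $s$, there is a data graph with $s\le N\le s^C$ nodes and integer weights of at most $s^C$ bits, with a sampling set $\mathcal M$ and a node $v$. Each input $\omega$ of $f$ has a binary signal $\mathbf x_\omega$ on this graph such that:*

1. *$\mathbf x_\omega$ is $(\log N)^{1-\varepsilon}$-admissible;*
2. *the sampled labels of $\mathbf x_\omega$ are computed from $\omega$ by a circuit of size at most $s^C$ and depth at most $C\log s$;*
3. *$x_\omega[v]=f(\omega)$.*

Suppose that, on every graph, binary $(\log N)^{1-\varepsilon}$-admissible signals could be recovered by circuits of polynomial size and polylogarithmic depth, chosen with full knowledge of $\mathcal G$ and $\mathcal M$. Composing with item 2 would give such circuits for every problem in P. Thus they do not exist unless P is contained in nonuniform NC. The same conclusion follows for every fixed $\kappa$. For $\kappa>\log N$, in contrast, one threshold gate per node suffices.

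## 5 Conclusions

The recovery guarantee of SLP can be matched by a weighted vote on every graph once the nullspace constant exceeds $\log|\mathcal M|$. This cannot be lowered by more than a factor of about two. At a fixed constant such as $\kappa=2$, the best guaranteed contrast decays as a power of $|\mathcal M|$, and polynomial rules need nearly full degree.

Our lower bounds concern specially constructed graphs and say nothing about typical data. We have not closed the factor of two in Theorem 4 or found the leading constant in Theorem 3 for integer $\kappa$. The voting weights come from a minimax argument, and we do not know whether they can be computed in polynomial time.

## Appendix - Proofs of the Theorems

The positive results follow from an intersection property of admissible clusters (Lemma 7). The negative results use circuits in which each gate agrees with nearly all of its inputs. Lemma 9 turns such circuits into data graphs, and Lemmas 10 and 11 supply the circuits.

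### A.1 Intersections of Admissible Clusters

For a node $v$, let $\mathcal F_v$ be the family of node sets that contain $v$ and have a $\kappa$-admissible indicator.

**Lemma 7.** *(a) Any $\lceil\kappa\rceil$ members of $\mathcal F_v$ have a sampled node in common.*

*(b) If $\kappa$ is an integer and $r=\kappa+1$, then among any $r+1$ members of $\mathcal F_v$, repetitions allowed, some $r$ have a sampled node in common.*

*Proof.* Suppose that $A=C_1\cap\dots\cap C_k$ avoids $\mathcal M$, where all $C_j\in\mathcal F_v$. Since $v\in A$ and $\mathcal G$ is connected, $W(\partial A)>0$. Every edge of $\partial A$ lies in some $\partial C_j$, so (1) gives
$$W(\partial A)\le\sum_{j=1}^kW(\partial A\cap\partial C_j)\le\frac{k}{\kappa+1}W(\partial A).\tag{2}$$
Hence $k\ge\kappa+1>\lceil\kappa\rceil$, which proves (a).

For (b), suppose that $A_l=\bigcap_{j\ne l}C_j$ avoids $\mathcal M$ for each $l=1,\dots,r+1$. Then (2) holds with equality for each $A_l$. This has two consequences:

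- (i) $W(\partial A_l\cap\partial C_j)=W(\partial A_l)/r$ for every $j\ne l$;
- (ii) each edge of $\partial A_l$ lies in $\partial C_j$ for exactly one $j\ne l$.

Fix $j$. For $B\subseteq C_j\setminus\mathcal M$, define
$$\phi_j(B)=W(\partial B)-r\,W(\partial B\cap\partial C_j).$$
This function is nonnegative by (1). It is submodular, because the cut function is submodular and the second term is additive over the nodes of $B$.

Choose distinct $l,l'\ne j$, and put $A=A_l\cap A_{l'}=C_1\cap\dots\cap C_{r+1}$. By (i) and submodularity,
$$\phi_j(A)+\phi_j(A_l\cup A_{l'})\le\phi_j(A_l)+\phi_j(A_{l'})=0.$$
So $\phi_j(A)=0$ for every $j$, and
$$\sum_{j=1}^{r+1}W(\partial A\cap\partial C_j)=\frac{r+1}{r}W(\partial A)>W(\partial A).$$
Some edge of $\partial A$ therefore lies in both $\partial C_j$ and $\partial C_{j'}$, with $j\ne j'$. For $l\notin\{j,j'\}$, this edge has one end in $A\subseteq A_l$ and the other outside $C_j\supseteq A_l$. It belongs to $\partial A_l$, contradicting (ii). ∎

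### A.2 From Derivations to Data Graphs

From here on, $r\ge2$ is an integer and $\Omega$ is a finite set of *scenarios*.

**Definition 8.** An *$r$-derivation* is a finite acyclic directed multigraph in which every node $i$ carries a function $f_i:\Omega\to\{0,1\}$. Nodes with outgoing arcs are *gates*, and the heads of these arcs are the gate's *children*. The remaining nodes are *sampled*. For each gate $i$ and each $\omega$, at most a fraction $1/(r+1)$ of the arcs $i\to j$ may have $f_j(\omega)\ne f_i(\omega)$.

The *size* of a derivation is its number of nodes and arcs. Its *depth* is the length of a longest directed path.

**Lemma 9.** *Let $1<\kappa<r$ and $\Lambda=\lceil(\kappa+1)(r+1)/(r-\kappa)\rceil$. Consider an $r$-derivation of size $n$ and depth $D\ge1$.*

*(a) There is a data graph on the same nodes, with the same sampled nodes, on which all signals $x_\omega[i]=f_i(\omega)$ are $\kappa$-admissible. Its weights are integers with sum $T\le n(\Lambda+1)^D$.*

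*(b) The signals remain admissible on a graph with unit weights, obtained by replacing each gate with a clique of $\lceil\kappa T\rceil+1$ nodes that share its label.*

*Proof.* (a) We weight the arcs, treating each gate before its children. Let $I_i$ be the total weight entering gate $i$, and let $d_i$ be its number of outgoing arcs. Give each outgoing arc the weight $\lfloor\Lambda I_i/d_i\rfloor+1$. The total outgoing weight $O_i$ then satisfies
$$\Lambda I_i\le O_i\le\Lambda I_i+d_i.$$

Define the level of a gate as the length of a longest path ending there. Let $T_j$ be the weight leaving gates of level below $j$, and let $n_j$ be the number of arcs leaving level $j$. Then $T_0=0$ and $T_{j+1}\le(\Lambda+1)T_j+n_j$, so $T_D\le n(\Lambda+1)^{D-1}$.

Now forget the directions, merge parallel arcs by adding their weights, and join the sampled nodes by a path of unit edges. The resulting graph is connected and has total weight at most $n(\Lambda+1)^D$.

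Fix $\omega$, let $\mathcal S=\mathcal S_{x_\omega}$, and let $A$ be a set of gates. Put $O=\sum_{i\in A}O_i$. The arcs with tail in $A$ have weight $O$, of which at most $O/(r+1)$ lies in $\mathcal S$. The arcs with head in $A$ have weight at most $O/\Lambda$. Hence
$$W(\partial A\cap\mathcal S)\le\Big(\frac1{r+1}+\frac1\Lambda\Big)O,\qquad W(\partial A\setminus\mathcal S)\ge\Big(\frac r{r+1}-\frac1\Lambda\Big)O.$$
By the choice of $\Lambda$, the second bound is at least $\kappa$ times the first. This gives (1).

(b) Replace each edge of weight $w\le T$ at a gate by $w$ distinct unit edges between the corresponding cliques, or between the clique and the sampled node. A signal then changes across at most $T$ edges. If $A$ splits a clique, then $\partial A$ contains at least $\kappa T$ edges across which the signal does not change, so (1) holds. Otherwise $A$ corresponds to a set of gates with the same cut weights, and (a) applies. ∎

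### A.3 Two Families of Derivations

If $Z$ is an ordered set with $|Z|>r$, call its $r+1$ smallest elements *removable*. Induction on $j$ gives the following fact.

> (R) After $j$ successive removals from an ordered set $U$, the remainder consists of $r$ of the first $r+j$ elements of $U$, together with all later elements.

A Steiner system $S(r,k,n)$ is a family of $k$-subsets of an $n$-set, called blocks, such that each $r$-subset lies in exactly one block.

**Lemma 10.** *Consider an $S(r,k,n)$ on $\Omega=\{1,\dots,n\}$, with $n>k\ge r$. There is an $r$-derivation whose sampled nodes carry the indicators of the blocks, and in which some gate $v$ carries the constant function $1$.*

*Proof.* The gates are the sets $Z$ that can be reached from $\Omega$ by removals and lie in no block. Each carries its indicator, and $v=\Omega$. Every gate has more than $r$ elements, since smaller sets lie in a block.

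For each removable $a\in Z$, gate $Z$ has one child. It is the gate $Z\setminus\{a\}$ if this set lies in no block. Otherwise it is the unique block $B_a\supseteq Z\setminus\{a\}$.

If $\omega\in Z$, only the child with $a=\omega$ can disagree with $Z$. If $\omega\notin Z$, a disagreeing child is a block containing $\omega$. Suppose that $B_a$ and $B_{a'}$ both contain $\omega$, with $a\ne a'$. They share the set $(Z\setminus\{a,a'\})\cup\{\omega\}$, which has at least $r$ elements. So they coincide and contain $Z$, which is impossible. In both cases at most one of the $r+1$ children disagrees. ∎

For the second family, fix an integer $\ell\ge2$. Let $q$ be the least power of two with $q\ge\ell r(r+1)$, and let $\mathbb F$ be the field with $q$ elements. Let $c\in\{1,3\}$. A function $\psi:\Omega\to\mathbb F^c$ is *available* in a derivation if, for every $B\subseteq\mathbb F^c$ with $|B|\le r$, some node carries $\mathbf 1[\psi(\omega)\in B]$. There are at most $(q^c+1)^r$ such sets $B$.

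**Lemma 11.** *Let $\mathcal P$ be the set of $c$-tuples of univariate polynomials over $\mathbb F$ of degree less than $\ell$. Let $p_\omega\in\mathcal P$ depend on the scenario, and suppose that $\omega\mapsto p_\omega(a)$ is available for every $a\in\mathbb F$. Then, for any map $\Phi:\mathcal P\to\mathbb F^c$, we can make $\omega\mapsto\Phi(p_\omega)$ available by adding gates. The size grows by at most $q^{7\ell r}$. Every path from a new gate reaches an old node within $q^{3\ell}$ steps.*

*Proof.* Order $\mathcal P$. For $Z\subseteq\mathcal P$, we describe a gate $g_Z$ carrying $\mathbf 1[p_\omega\in Z]$.

If $|Z|\le r$, give $g_Z$ one child for each $a\in\mathbb F$, namely an old node carrying
$$\mathbf 1\big[p_\omega(a)\in\{p(a):p\in Z\}\big].$$
When $p_\omega\in Z$, all children agree with the gate. Otherwise $p_\omega$ coincides with each member of $Z$ at no more than $\ell-1$ points. So at most $r(\ell-1)\le q/(r+1)$ children disagree.

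If $|Z|>r$, give $g_Z$ the $r+1$ children $g_{Z\setminus\{p\}}$ with $p$ removable. Only the child with $p=p_\omega$ can disagree.

By (R), building $g_U$ for a given $U\subseteq\mathcal P$ takes at most $|\mathcal P|^{r+1}$ gates, each with at most $q$ children. Paths through them reach an old node within $|\mathcal P|\le q^{3\ell}$ steps. We do this for $U=\Phi^{-1}(B)$, for each $B$ with $|B|\le r$. The added size is at most
$$(q^3+1)^r\,(q+1)\,q^{3\ell(r+1)}\le q^{4r+2+3\ell(r+1)}\le q^{7\ell r}.\qquad∎$$

### A.4 Combining the Lemmas

**Proof of Theorem 3(a).** Fix $v$ and any distribution $\nu$ on $\mathcal F_v$, and put
$$p=\max_{i\in\mathcal M}\nu\{C:i\in C\}.$$
By the union bound, $k$ independent draws from $\nu$ have a sampled node in common with probability at most $|\mathcal M|p^k$. For $k=\lceil\kappa\rceil$ this probability is $1$, by Lemma 7(a). For integer $\kappa$ and $k=r$ it is at least $1/(r+1)$, by Lemma 7(b) and symmetry. For non-integer $\kappa$ we have $r=\lceil\kappa\rceil$. In all cases, $p$ is at least the bound stated in the theorem.

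By the minimax theorem, some distribution $\mu_v$ on $\mathcal M$ gives at least this mass to every $C\in\mathcal F_v$. Take the $\mu_v$ as the rows of $\mathbf L$. ∎

**Proof of Theorem 3(b).** Keevash (2014) proved that, for fixed $k>r$, an $S(r,k,n)$ exists for all sufficiently large $n$ such that $\binom{k-i}{r-i}$ divides $\binom{n-i}{r-i}$ for $0\le i<r$. These conditions hold when $n\equiv k\pmod{k!}$.

Take the largest such $n$ with $n\le(k-r+1)m^{1/r}$. The number of blocks is
$$\binom nr\Big/\binom kr\le\Big(\frac n{k-r+1}\Big)^r\le m.$$
Lemmas 10 and 9 give a data graph with $n$ admissible signals $\mathbf x_\omega$, all having $x_\omega[v]=1$. Each sampled node has label $1$ in exactly $k$ of them. Since the rows of $\mathbf L$ sum to one, its output at $v$ averages to $k/n$ over these signals. The contrast is therefore at most
$$\frac kn=\Big(\frac k{k-r+1}+o(1)\Big)m^{-1/r}.$$
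As $k$ can be arbitrarily large, the claim follows. ∎

**Proof of Theorem 4.** For (a), the set $\{i:x[i]=x[v]\}$ belongs to $\mathcal F_v$. The distribution $\mu_v$ above gives it mass at least $|\mathcal M|^{-1/\lceil\kappa\rceil}>1/2$.

For (b), apply Lemmas 10 and 9 to $S(r,r,2r)$, the family of all $r$-subsets of a $2r$-set. By (R), there are at most $\sum_{j<r}\binom{r+j}{r}=\binom{2r}{r+1}$ gates, which gives the bound on $N$.

The signals $\mathbf x_\omega$ have label $1$ at $v$, and the admissible signals $\mathbf 1-\mathbf x_\omega$ have label $0$ there. In both families the average of the sampled labels is $(1/2,\dots,1/2)$. Thus $\mathbf w^T\mathbf x_{\mathcal M}$ cannot exceed $\theta$ throughout the first family and be at most $\theta$ throughout the second. ∎

**Proof of Theorem 5.** Put $r=\lfloor\kappa\rfloor+1$. Since $q\le2\ell r(r+1)$, we can fix $\ell$ so large that $q^{1-\varepsilon}<\ell$.

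Consider the complete $q$-ary tree of height $h$, with the children of each vertex indexed by $\mathbb F$. The root receives a uniform value $\sigma\in\mathbb F$. An internal vertex with value $\tau$ draws a polynomial $p$ of degree less than $\ell$. Its coefficient of $z^{\ell-1}$ is $\tau$, and its other coefficients are independent and uniform. Child $a$ receives the value $p(a)$. The scenarios are the outcomes of this process.

We claim that the joint law of the values at fewer than $\ell^h$ leaves does not depend on $\sigma$. This is trivial for $h=0$. For $h\ge1$, at most $\ell-1$ subtrees of the root contain $\ell^{h-1}$ or more of the chosen leaves. The values at the roots of these subtrees are independent and uniform, whatever $\sigma$ is. In each other subtree, the law of the chosen leaves does not depend on that subtree's root value, by induction. The subtrees are conditionally independent given their root values, so the claim follows.

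Create sampled nodes that make every leaf value available. Then $q^h\le|\mathcal M|\le q^h(q+1)^r$. Working upwards, apply Lemma 11 with $c=1$ at each internal vertex, with $\Phi$ returning the coefficient of $z^{\ell-1}$. At the root, compose $\Phi$ with a map $\beta:\mathbb F\to\{0,1\}$ that takes both values equally often. Let $v$ be the gate carrying $\mathbf 1[\beta(\sigma)=1]$.

Each sampled label depends on one leaf value, and $|\mathcal M|^{1-\varepsilon}<\ell^h$ for large $h$. This gives the required independence. The derivation has size $O(q^h)$ and depth $O(h)$, with constants depending only on $\kappa$ and $\varepsilon$. Lemma 9(b) therefore yields a graph with unit weights and $2^{O(h)}=|\mathcal M|^{O(1)}$ nodes. Any node in the clique of $v$ has the stated property. ∎

**Proof of Theorem 6.** Put
$$\delta=\varepsilon/2,\qquad r=\lceil(\log s)^{1-\delta}\rceil+1,\qquad\ell=\lceil r^\delta\rceil,\qquad h=\lceil\log s/\log\ell\rceil.$$
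Choose $H\subseteq\mathbb F$ with $|H|=\ell$, and place the inputs and NAND gates of $f$ at distinct points of $H^h$. The scenarios are the inputs $\omega$ of $f$.

*Encoding the computation.* Order the NAND gates topologically. Let $P_t$ be the polynomial in $h$ variables, of degree less than $\ell$ in each, with the following values on $H^h$. At the inputs and the first $t$ gates it takes their values under $\omega$, and elsewhere it is zero. If gate $t+1$ sits at $\gamma$ and reads the points $\alpha$ and $\beta$, then
$$P_{t+1}(z)=P_t(z)+\big(1-P_t(\alpha)P_t(\beta)\big)\,e_\gamma(z).\tag{3}$$
Here $e_\gamma$ is the interpolating polynomial of the indicator of $\gamma$ on $H^h$, which does not depend on $\omega$.

For $z\in\mathbb F^h$, put $Q_{t,0}(z)=(P_t(z),P_t(z),P_t(z))$. For $1\le j\le h$, put
$$Q_{t,j}(z)=\Big(P_t(z),\ P_t(\alpha_1,\dots,\alpha_j,z_{j+1},\dots,z_h),\ P_t(\beta_1,\dots,\beta_j,z_{j+1},\dots,z_h)\Big).$$

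*Building the derivation.* Create sampled nodes that make $Q_{0,0}(z)$ available for all $z$. Suppose that $Q_{t,j-1}(z)$ is available for all $z$. Fix $z$ and define
$$p(y)=Q_{t,j-1}(z_1,\dots,z_{j-1},y,z_{j+1},\dots,z_h).$$
This is a triple $(p_1,p_2,p_3)$ of polynomials of degree less than $\ell$, and all its evaluations are available. Moreover,
$$Q_{t,j}(z)=\big(p_1(z_j),\,p_2(\alpha_j),\,p_3(\beta_j)\big).$$
So Lemma 11 makes $Q_{t,j}(z)$ available.

For $j=h$, this triple equals $(P_t(z),P_t(\alpha),P_t(\beta))$, which determines $Q_{t+1,0}(z)$ by (3). In that step we use Lemma 11 to make $Q_{t+1,0}(z)$ available instead. After the last NAND gate, the triple at the output point is $(f(\omega),f(\omega),f(\omega))$. Some node $v$ therefore carries $f(\omega)$, which gives item 3.

*Size.* We used Lemma 11 at most $shq^h$ times, so the size is at most $(sh+1)\,q^{h+7\ell r}$. Since $q\le4\ell r^2\le\ell^{3+2/\delta}$, we have $q^h\le(\ell s)^{3+2/\delta}$. Also
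$$\ell r\log q=O\big((\log s)^{1-\delta^2}\log\log s\big)=o(\log s).$$
The size is thus $s^{O(1/\varepsilon)}$, and there are at least $q^h\ge s$ nodes.

Apply Lemma 9(a) with $\kappa=r-1$. The weights have $s^{O(1/\varepsilon)}$ bits. For large $s$ we have $r-1\ge(\log s)^{1-\delta}\ge(\log N)^{1-\varepsilon}$, which gives item 1.

*Sampled labels.* The field has characteristic two, so each of the $\log q$ bits of $P_0(z)$ is a parity of input bits. Each sampled label is a function of these $\log q=O(\log\log s)$ bits for a single $z$. All sampled labels can therefore be computed in polynomial size and depth $O(\log s)$, which gives item 2. ∎
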